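\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts}
\newcommand{\eqd}{\stackrel{d}{=}}

\begin{document}

\title{Short Proofs of Two Characterizations of the Logistic Distribution by Order Statistics with Exponential Shifts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ahsanullah, Yanev and Onica characterized the standard logistic distribution by $r$ equalities in law between exponentially shifted order statistics $r$ spacings apart, for $r=1,2,3$. We replace their case-by-case calculations with one telescoping sum. The proof applies to every continuous distribution with median zero and to every $r$ not exceeding half the sample size. We also give a short proof of their second characterization, which recovers the parent variable from one shifted order statistic. Its analyticity assumptions are removed for non-extreme order statistics, and reduced to a tail condition for the minimum.
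\end{abstract}

\section{Discussion of Main Results}

Write
\[
F_L(x)=\frac{e^x}{1+e^x},\qquad x\in\mathbb R,
\]
for the standard logistic cumulative distribution function (c.d.f.). Its characterization through order statistics goes back to George and Mudholkar \cite{GM81}, and was developed by Lin and Hu \cite{LH08} and by Ahsanullah, Yanev and Onica \cite{AYO}. This paper gives short, self-contained proofs of both theorems of \cite{AYO}, under weaker assumptions.

Throughout, $X$ has a continuous c.d.f. $F$, and $X_{1,n}\le\dots\le X_{n,n}$ is an ordered sample of size $n$ from $F$. The c.d.f. and the characteristic function (ch.f.) of $X_{k,n}$ are $F_k$ and $\phi_k$. The variables $E'_j$, $E''_j$ are standard exponential, independent of each other and of the sample. Empty sums are $0$ and empty products are $1$.

\vspace{0.4cm}{\bf Theorem 1}\ {\it Let $F$ be continuous with $F(0)=1/2$. Let $r\ge1$, and let $k_1,\dots,k_r$ be distinct integers in $[1,n-r]$. Then $F=F_L$ if and only if
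\begin{equation}\label{shift}
X_{k+r,n}-\sum_{j=k}^{k+r-1}\frac{E'_j}{j}\eqd X_{k,n}+\sum_{j=k}^{k+r-1}\frac{E''_j}{n-j}
\end{equation}
holds for $k=k_1,\dots,k_r$. In that case $t^r\phi_j(t)$ is absolutely integrable for $1\le j\le n$.}

\vspace{0.3cm}
This contains Theorem 1 of \cite{AYO}, where $r\le3$, $F$ is absolutely continuous, and the integrability of $t^r\phi_{k_i}$ and $t^r\phi_{k_i+r}$ is one of the characterizing conditions. The case $r=1$ for continuous $F$ is due to Ahsanullah, Nevzorov and Yanev \cite{ANY}. For $r=2,3$ the only earlier proof known to us is that of \cite{AYO}. It expands a nonlinear differential equation for $F'/(F(1-F))$, separately for each $r$, and then eliminates $k$ by subtraction.

We keep from \cite{AYO} this ratio, the passage to a differential equation, and the idea of eliminating $k$. The new point is that nothing needs to be expanded. The equation for $r$ spacings telescopes into $r$ adjacent steps. In that form it is a polynomial of degree at most $r-1$ in $k$, whose top coefficient can be read off.

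\vspace{0.4cm}{\bf Theorem 2}\ {\it Let $F$ be continuous with $F(0)=1/2$, and fix $k$ with $1\le k\le n-1$. If $k=1$, assume also that $e^{-x}F(x)$ has a finite limit as $x\to-\infty$. Then $F=F_L$ if and only if
\begin{equation}\label{parent}
X\eqd X_{k,n}+Z,\qquad\mbox{where}\quad Z=\sum_{j=1}^{n-k}\frac{E'_j}{j}-\sum_{j=1}^{k-1}\frac{E''_j}{j}.
\end{equation}}

Theorem 2 of \cite{AYO} assumes, among other things, that $G(t)=P(e^X\le t)$ is analytic on $[0,\infty)$. Then $e^{-x}F(x)=G(e^x)/e^x\to G'(0)$ as $x\to-\infty$, so that theorem is contained in ours. Its proof in \cite{AYO} uses the theory of intensively monotone operators.

For $k\ge2$ we instead slide a logistic c.d.f. towards $F$. This is an instance of the sliding method (see Berestycki and Nirenberg \cite{BN91}). Indeed, (\ref{parent}) is then a wave equation for a bistable integral operator, of the kind studied by Lui \cite{Lui83} and, as regards uniqueness, by Creegan and Lui \cite{CL84}. No result of those papers is used. The case $k=1$ goes back to \cite{LH08}, and our argument for it is essentially that of Hu and Lin \cite[Theorems 2 and 5]{HL18}.

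Taking $n=2k-1$ and $La_j=(E'_j-E''_j)/j$ frees the sample median characterization in \cite{AYO} from its analyticity assumptions. The case $k=2$ originates in \cite{GM81}.

\vspace{0.4cm}{\bf Corollary}\ {\it Let $F$ be continuous with $F(0)=1/2$, and let $k\ge2$. Let $La_j$ have the Laplace density $je^{-j|x|}/2$, these variables being independent of each other and of the sample. Then $F=F_L$ if and only if $X\eqd X_{k,2k-1}+\sum_{j=1}^{k-1}La_j$.}

\vspace{0.3cm}
Section 2 proves necessity in both theorems and turns (\ref{shift}) into a differential equation. Sections 3 and 4 prove sufficiency in Theorems 1 and 2.

\section{Preliminaries}

We use the classical formula
\begin{equation}\label{os}
F_j=c_jH_j(F),\qquad c_j=j\binom nj,\qquad H_j(u)=\int_0^u s^{j-1}(1-s)^{n-j}\,ds .
\end{equation}
The first lemma is the computation used for necessity in \cite{AYO}.

\vspace{0.4cm}{\bf Lemma 1}\ {\it If $F=F_L$, then (\ref{shift}) and (\ref{parent}) hold for all admissible $k$ and $r$, and every $t^r\phi_j(t)$ is absolutely integrable.}

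\vspace{0.2cm}{\bf Proof.} The ch.f. of $F_L$ is $\phi(t)=\Gamma(1+it)\Gamma(1-it)=\pi t/\sinh\pi t$. Substituting $u=F_L(x)$ and evaluating the beta integral, we get
\[
\phi_k(t)=c_k\int_0^1u^{k-1+it}(1-u)^{n-k-it}\,du
=\phi(t)\prod_{j=1}^{k-1}\Big(1+\frac{it}{j}\Big)\prod_{j=1}^{n-k}\Big(1-\frac{it}{j}\Big).
\]
This decays exponentially. Since $aE'_j$ has ch.f. $(1-iat)^{-1}$, the formula is (\ref{parent}). Comparing it for $k$ and $k+r$ gives (\ref{shift}). \hfill$\Box$

\vspace{0.3cm}
Let $D=d/dx$, taken in the sense of distributions until smoothness is known. Let
\[
\Omega=\{x:0<F(x)<1/2\}\cup\{x:1/2<F(x)<1\}.
\]
As $F$ is continuous, $\Omega$ is the union of two nonempty open intervals.

\vspace{0.4cm}{\bf Lemma 2}\ {\it If (\ref{shift}) holds for some $k\in[1,n-r]$, then
\begin{equation}\label{ode}
\prod_{j=k}^{k+r-1}\Big(1-\frac Dj\Big)F_k=\prod_{j=k}^{k+r-1}\Big(1+\frac D{n-j}\Big)F_{k+r}
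\end{equation}
on $\mathbb R$, and $F$ is infinitely differentiable on $\Omega$.}

\vspace{0.2cm}{\bf Proof.} For $a\ne0$, the density $p$ of $aE'_j$ satisfies $(1+aD)p=\delta_0$. So applying $1+aD$ to a c.d.f. removes an independent summand $aE'_j$. If $W$ is the common c.d.f. of the two sides of (\ref{shift}), then
\[
F_{k+r}=\prod_{j=k}^{k+r-1}\Big(1-\frac Dj\Big)W,\qquad
F_k=\prod_{j=k}^{k+r-1}\Big(1+\frac D{n-j}\Big)W.
\]
The operators commute, and (\ref{ode}) follows.

Since $c_{j+1}/c_j=(n-j)/j$, equation (\ref{ode}) can also be written as
\begin{equation}\label{odeH}
\prod_{j=k}^{k+r-1}(j-D)\,H_k(F)=\prod_{j=k}^{k+r-1}(n-j+D)\,H_{k+r}(F).
\end{equation}
Its terms of order $r$ combine into $D^r[\Psi(F)]$, where $\Psi=(-1)^rH_k-H_{k+r}$. If $F\in C^s(\Omega)$, then integrating (\ref{odeH}) $r$ times shows that $\Psi(F)\in C^{s+1}(\Omega)$. But
\[
\Psi'(u)=u^{k-1}(1-u)^{n-k-r}\big[(u-1)^r-u^r\big]\ne0\qquad\mbox{for } u\ne0,\tfrac12,1,
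\]
so $F\in C^{s+1}(\Omega)$. Induction from $s=0$ finishes the proof. \hfill$\Box$

\section{Proof of Theorem 1}

By Lemma 1, only sufficiency remains. By Lemma 2, the functions
\[
\rho=\frac F{1-F},\qquad v=1-\frac{\rho'}{\rho}=1-\frac{F'}{F(1-F)},\qquad g=(1-F)^nv
\]
are smooth on $\Omega$. We show that $v=0$ there.

\paragraph{Telescoping.} Put $A_j=j-D$ and $B_j=n-j+D$. For $1\le j\le n-1$, the definition of $H_j$ gives
\[
jH_j(u)-(n-j)H_{j+1}(u)=u^j(1-u)^{n-j},\quad H_j'(u)+H_{j+1}'(u)=u^{j-1}(1-u)^{n-j-1}.
\]
Hence
\begin{equation}\label{step}
A_jH_j(F)-B_jH_{j+1}(F)=F^j(1-F)^{n-j}v=\rho^jg .
\end{equation}
Let $k$ be one of $k_1,\dots,k_r$, and set
\[
T_j=\prod_{0\le l<j}B_{k+l}\prod_{j\le l<r}A_{k+l}\;H_{k+j}(F),\qquad 0\le j\le r.
\]
Equation (\ref{odeH}) says that $T_0=T_r$. All the operators commute, so by (\ref{step})
\begin{equation}\label{tele}
0=\sum_{j=0}^{r-1}(T_j-T_{j+1})=\sum_{j=0}^{r-1}\ \prod_{0\le l<j}B_{k+l}\prod_{j<l<r}A_{k+l}\;(\rho^{k+j}g).
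\end{equation}

\paragraph{Counting roots.} For smooth $f$ we have $D(\rho^kf)=\rho^k(D+k-kv)f$. Moving $\rho^k$ to the left in (\ref{tele}) and cancelling it, we obtain
\begin{equation}\label{poly}
\sum_{j=0}^{r-1}\ \prod_{0\le l<j}(n-l+D-kv)\prod_{j<l<r}(l-D+kv)\;(\rho^jg)=0,
\end{equation}
where the products are compositions of operators. Each summand has $r-1$ operator factors, and $k$ enters only through the multiplications by $\pm kv$. So at each fixed $x\in\Omega$ the left side is a polynomial in $k$ of degree at most $r-1$, in which $k^{r-1}$ has coefficient
\[
v^{r-1}g\sum_{j=0}^{r-1}(-\rho)^j=v^r\,(1-F)^n\,\frac{1-(-\rho)^r}{1+\rho}.
\]
This polynomial has the $r$ roots $k_1,\dots,k_r$, so the coefficient is zero. On $\Omega$ we have $F<1$, $\rho>0$ and $\rho\ne1$. Therefore $v=0$.

\paragraph{Identifying $F$.} Let $[a,b]=\{x:F(x)=1/2\}$, which contains $0$. Since $\rho'=\rho$ on $\Omega$, we have $F(x)=F_L(x-a)$ on the left interval of $\Omega$ and $F(x)=F_L(x-b)$ on the right one. Both intervals are unbounded, because $F$ is continuous and $0<F_L<1$. If $a<b$, then on $(a,b)$ all derivatives in (\ref{ode}) vanish, leaving $F_k=F_{k+r}$. This is false, as $F_k-F_{k+r}\ge\binom nk2^{-n}$ there. Thus $a=b=0$ and $F=F_L$. \hfill$\Box$

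\section{Proof of Theorem 2}

Again only sufficiency remains. The function $\beta=c_kH_k$ is strictly increasing on $[0,1]$, and by (\ref{os}) equality (\ref{parent}) reads
\begin{equation}\label{fix}
F(x)=\mathbb E\,\beta\big(F(x-Z)\big),\qquad x\in\mathbb R.
\end{equation}
By Lemma 1, every translate $L_c(x)=F_L(x+c)$ solves (\ref{fix}) too. It suffices to show that $F=L_c$ for some $c$, since $F(0)=1/2$ then forces $c=0$.

\paragraph{The case $2\le k\le n-1$.} Here $Z$ has a positive density on all of $\mathbb R$, and $\beta'(0)=\beta'(1)=0$. Choose $\eta>0$ with $\beta'\le1/2$ on $[0,\eta]\cup[1-\eta,1]$, and then $R$ with $F(-R)\le\eta$ and $F_L(R)\ge1-\eta$. Let $I_c=\{x:-R\le x\le R-c\}$. We claim that
\begin{equation}\label{comp}
F\le L_c\ \mbox{ on } I_c\quad\Longrightarrow\quad F\le L_c\ \mbox{ on }\mathbb R .
\end{equation}
Indeed, let $M=\sup(F-L_c)\ge0$. If $F(y)>L_c(y)$, then $y<-R$ or $y>R-c$, so these two values lie both in $[0,\eta]$ or both in $[1-\eta,1]$. Hence $\beta(F)-\beta(L_c)\le M/2$ everywhere. Now (\ref{fix}) gives $M\le M/2$, so $M=0$.

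Consider the set of all $c$ for which $F\le L_c$ on $\mathbb R$. It is closed, and it lies in $[0,\infty)$ because $F(0)=1/2$. By (\ref{comp}) it contains every $c>2R$, as $I_c$ is then empty. Let $c$ be its least element, and suppose that $F\not\equiv L_c$. Then $\beta(F)\le\beta(L_c)$, with strict inequality on some interval. Since $Z$ has a positive density, (\ref{fix}) gives $F<L_c$ everywhere. By compactness, there is $\varepsilon\in(0,1)$ with $F\le L_{c-\varepsilon}$ on $I_{c-1}$, and hence on its subset $I_{c-\varepsilon}$. By (\ref{comp}), this contradicts the minimality of $c$.

\paragraph{The case $k=1$.} Here $0\le\beta'\le n$, $Z>0$, and $\mathbb E\,e^{-Z}=\prod_{j=1}^{n-1}j/(j+1)=1/n$. Let $\lambda=\lim_{x\to-\infty}e^{-x}F(x)$ and $\Lambda(x)=\lambda e^x/(1+\lambda e^x)$. The function $\Lambda$ is either zero or a translate of $F_L$, so it solves (\ref{fix}). Therefore $h(x)=e^{-x}|F(x)-\Lambda(x)|$ satisfies
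\[
h(x)\le\mathbb E\big[ne^{-Z}h(x-Z)\big].
\]
Also, $h$ is continuous and tends to $0$ at $\pm\infty$. If $h\not\equiv0$, it has a leftmost point of global maximum $x_0$. Then $h(x_0-Z)<h(x_0)$, and the inequality gives $h(x_0)<h(x_0)$. So $F=\Lambda$, and $\lambda>0$ because $F$ is a c.d.f. \hfill$\Box$

\section{Concluding Remarks}

The proof of Theorem 1 explains why $r$ equalities suffice: they supply $r$ roots of a polynomial of degree at most $r-1$. For $r=2$ and $r=3$, the top coefficient of (\ref{poly}) is, up to nonzero factors, $(2F-1)v^2$ and $(3F^2-3F+1)v^3$. These are the expressions reached by elimination in \cite{AYO}.

It is asked in \cite{AYO} whether fewer equalities are enough. For $r=2$, one is enough if $F$ is continuously differentiable where $0<F<1$, as it is under the integrability condition of that paper. Indeed, with $y=(1-\rho)\rho^kg$, equation (\ref{tele}) reads $y'=(k+1+(n-k)\rho)\rho^kg$. Hence
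\[
(y^2)'=2(1-\rho)\big(k+1+(n-k)\rho\big)\rho^{2k}g^2\qquad\mbox{on }\Omega .
\]
So $y^2$ is nondecreasing on the left interval of $\Omega$ and nonincreasing on the right one. It tends to $0$ at their inner endpoints $a$ and $b$, where $\rho\to1$ and $g$ stays bounded. Thus $y=0$ and $v=0$ on $\Omega$, and the last step of Section 3 gives $F=F_L$. We do not determine the least number of equalities for $r\ge3$.

\end{document}
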